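\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true, citecolor=red, linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Poincar\'e Bound for the Gradient-free Riemannian Langevin Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence guarantee of Baptista and Zahm for their gradient-free Langevin dynamics. It states that the Poincar\'e constant lies between $1$ and $\sup\mu/\nu$, where $\mu$ is the target and $\nu$ is its moment-matched Gaussian. The original argument reduces this to the sharp Gaussian Poincar\'e inequality, which it quotes. We prove the whole statement from Parseval's identity on the circle, by restricting the test function to a random ellipse. The proof treats all dimensions at once and involves no semigroup, Hermite polynomials, tensorization or approximation. We also derive the accompanying bound for Gaussian mixtures from a two-line inequality, and in a stronger form.
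\end{abstract}

\section{Introduction}

Langevin samplers mix slowly when the target density $\mu$ on $\R^d$ has well-separated modes. One remedy is to let the diffusion matrix $W(x)$ depend on the position, so that the particle crosses regions of low probability quickly \cite{girolami2011,engquist2024,cui2024,lelievre2025}. The quality of $W$ is measured by the Poincar\'e constant $C(\mu,W)$, the best constant for which
\begin{equation}\label{eq:PI}
 \Var_\mu(f)\leq C(\mu,W)\int\|\nabla f(x)\|_{W(x)}^2\,\mu(x)\d x
 \qquad\text{for all smooth } f,
\end{equation}
where $\|v\|_A^2=v^\top Av$. Along the diffusion, the chi-square divergence from $\mu$ decays at rate $2/C(\mu,W)$, see \cite{bakry2014}. Baptista and Zahm \cite{baptista2026} base their sampler GRiLS on the field
\begin{equation}\label{eq:W}
 W_\mu(x)=\frac{\nu(x)}{\mu(x)}\Sigma,
 \qquad\text{where }\ \nu=\mathcal N(m,\Sigma),\quad m=\E_\mu[X],\quad \Sigma=\Cov_\mu .
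\end{equation}
Their main theoretical result \cite[Proposition 1]{baptista2026} is the estimate $1\leq C(\mu,W_\mu)\leq\sup\mu/\nu$. They deduce from it that, for Gaussian mixtures, the constant grows at most polynomially with the distance between the modes, whereas it grows exponentially for a constant metric.

The proof in \cite{baptista2026} has two steps. The first is the one-line comparison of variances of Holley and Stroock \cite{holley1987}. The second is a citation of the Gaussian Poincar\'e inequality with its sharp constant. That inequality is the case $\mu=\nu$ of the result itself, so it carries the difficulty, and every complete proof has to establish it. The usual routes go through Hermite expansions \cite{chernoff1981}, the Ornstein--Uhlenbeck semigroup \cite{bakry2014}, covariance identities \cite{bobkov2001,houdre2024}, or a reduction to dimension one \cite{chen1982,boucheron2013}. The rotation argument of Maurey and Pisier \cite[Theorem 2.2]{pisier1986}, see also \cite{bobkov2024}, needs none of these tools. However, it loses a factor $\pi^2/8$, and so it does not give the result.

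In this work, we show that the loss disappears when the rotation makes a full turn instead of a quarter turn. The test function then becomes a periodic function of the angle, and the bound on $C(\mu,W_\mu)$ comes down to
\begin{equation}\label{eq:key}
 |\ii^k-1|^2\leq 2k^2\qquad\text{for all } k\in\mathbb Z,
\end{equation}
where $\ii^2=-1$. This holds because the left-hand side is $0$ for $k=0$, is $2$ for $k=\pm1$, and never exceeds $4$. The rotation is due to Maurey and Pisier, and we keep the comparison of variances from \cite{baptista2026}. Averaging a one-dimensional inequality along a measure-preserving flow is the classical idea of transference \cite{coifman1977}. Our contribution is the use of \eqref{eq:key} to make the rotation argument sharp, for which we know of no earlier source.

Section~\ref{sec:bound} contains the complete proof of the main result and compares it with the other routes. Section~\ref{sec:mixtures} recovers and strengthens the estimates of \cite{baptista2026} for Gaussian mixtures, whose short proofs are given in Appendices~\ref{app:upper} and~\ref{app:lower}.

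\section{Poincar\'e Constant of the Gradient-Free Dynamics}\label{sec:bound}

For a probability density $\rho$, we write the variance as
\begin{equation}\label{eq:var}
 \Var_\rho(f)=\frac12\iint\big(f(x)-f(y)\big)^2\rho(x)\rho(y)\,\d x\,\d y\in[0,\infty].
\end{equation}
If this is finite, then the integral in $x$ is finite for some $y$. In that case $f\in L^2_\rho$ and \eqref{eq:var} is the usual variance. By \eqref{eq:W}, the energy in \eqref{eq:PI} is
\begin{equation}\label{eq:energy}
 \int\|\nabla f(x)\|^2_{W_\mu(x)}\,\mu(x)\d x=\E_\nu\big[\|\nabla f\|_\Sigma^2\big].
\end{equation}

\subsection{Restriction to a Random Ellipse}

\begin{proposition}[{\cite[Proposition 1]{baptista2026}}]\label{prop:main}
For every positive probability density $\mu$ on $\R^d$ with finite second moments, the field \eqref{eq:W} satisfies
\begin{equation}\label{eq:main}
 1\leq C(\mu,W_\mu)\leq\sup_{x\in\R^d}\frac{\mu(x)}{\nu(x)} .
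\end{equation}
\end{proposition}

\begin{proof}
For $f(x)=x_1$, both $\Var_\mu(f)$ and the energy \eqref{eq:energy} equal $\Sigma_{11}>0$. This gives the lower bound.

For the upper bound, we may assume that $\Omega=\sup\mu/\nu$ is finite. Let $f$ be a $C^1$ function of finite energy. Draw independent $\xi,\eta\sim\mathcal N(0,\Sigma)$ and set
$$
 \xi_t=\xi\cos t+\eta\sin t,\qquad g(t)=f(m+\xi_t).
$$
For each value of $(\xi,\eta)$, the function $g$ is $C^1$ and $2\pi$-periodic. If $c_k$ are its Fourier coefficients, then Parseval's identity and \eqref{eq:key} give
\begin{equation}\label{eq:circle}
 \int_0^{2\pi}\!\big(g(t+\tfrac\pi2)-g(t)\big)^2\frac{\d t}{2\pi}
 =\sum_{k\in\mathbb Z}|\ii^k-1|^2|c_k|^2
 \leq2\sum_{k\in\mathbb Z}k^2|c_k|^2
 =2\int_0^{2\pi}\! g'(t)^2\frac{\d t}{2\pi}.
\end{equation}
The vectors $\xi_t$ and $\xi_{t+\pi/2}=\frac{\d}{\d t}\xi_t$ are jointly Gaussian, centered and uncorrelated, each with covariance $\Sigma$. This pair therefore has the law of $(\xi,\eta)$, and for every $t$,
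\begin{align*}
 \E\big[(g(t+\tfrac\pi2)-g(t))^2\big]&=\E\big[(f(m+\eta)-f(m+\xi))^2\big]=2\Var_\nu(f),\\
 \E\big[g'(t)^2\big]&=\E\big[(\eta^\top\nabla f(m+\xi))^2\big]=\E_\nu\big[\|\nabla f\|_\Sigma^2\big].
\end{align*}
The integrands in \eqref{eq:circle} are nonnegative, so taking expectations yields $\Var_\nu(f)\leq\E_\nu[\|\nabla f\|_\Sigma^2]$. In particular $f\in L^2_\nu$. Since $\mu\leq\Omega\nu$, we conclude that
\[
 \Var_\mu(f)\leq\E_\mu\big[(f-\E_\nu[f])^2\big]\leq\Omega\Var_\nu(f)\leq\Omega\,\E_\nu\big[\|\nabla f\|_\Sigma^2\big]. \qedhere
\]
\end{proof}

\subsection{Comparison with Other Proofs}

Table~\ref{tab:proofs} lists what each classical route needs in order to complete the proof of \eqref{eq:main}. The first three differentiate or integrate by parts under a Gaussian integral on $\R^d$, which calls for growth conditions or an approximation of $f$. The fourth needs two separate arguments, one for $d=1$ and one to pass to higher dimension.

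In the proof above, all differentiation takes place on a compact curve, before any expectation is taken. The only exchange of integrals is Tonelli's theorem, and the square integrability of $f$ comes out as a conclusion. The dimension plays no role, and no change of variables to $\Sigma=I_d$ is needed.

The closest argument is that of Maurey and Pisier. It bounds $(g(\frac\pi2)-g(0))^2$ by $\frac\pi2\int_0^{\pi/2}g'(t)^2\d t$, which amounts to having $\pi^2/4$ in place of $2$ in \eqref{eq:circle}. Our proof replaces this single step by another single step and obtains the sharp constant.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.27\textwidth}|p{0.53\textwidth}|c|}
\hline
\textbf{Route} & \textbf{Ingredients} & \textbf{Bound}\\ \hline
Hermite expansion \cite{chernoff1981} & Orthogonality and completeness of the Hermite polynomials, Parseval's identity, expansion of the derivatives & $\Omega$\\
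Semigroup \cite{bakry2014} & Generator and integration by parts, commutation with the gradient, long-time limit, approximation & $\Omega$\\
Covariance identity \cite{bobkov2001,houdre2024} & Differentiation in the correlation parameter, extension by density, Cauchy--Schwarz inequality & $\Omega$\\
Reduction to $d=1$ \cite{chen1982,boucheron2013} & Martingale or Efron--Stein decomposition, then a proof on the line (direct, or by the central limit theorem) & $\Omega$\\ \hline
Quarter turn \cite{pisier1986} & Rotation invariance, Cauchy--Schwarz inequality & $\frac{\pi^2}{8}\Omega$\\
Full turn \textbf{(this paper)} & Rotation invariance, Parseval's identity on the circle & $\Omega$\\ \hline
\end{tabular}
\caption{Routes to an upper bound on $C(\mu,W_\mu)$, with $\Omega=\sup\mu/\nu$. Each one ends with the same comparison of variances.}
\label{tab:proofs}
\end{table}

\section{Gaussian Mixtures}\label{sec:mixtures}

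We now turn to the multimodal targets treated in \cite{baptista2026}. Let $\mu=\frac1N\sum_{i=1}^N\mathcal N(m_i,I_d)$, with mean $m$, and suppose that $\|m_i-m\|\leq h$ for all $i$. Appendix~\ref{app:upper} shows that
\begin{equation}\label{eq:mixture}
 C(\mu,W_\mu)\overset{\eqref{eq:main}}{\leq}\sup_{x\in\R^d}\frac{\mu(x)}{\nu(x)}\leq e^{N/2}(1+h^2)^{r/2},
 \qquad r=\min\{d,N-1\}.
\end{equation}
The bound in \cite{baptista2026} has $d$ in place of $r$. It is obtained there by completing a square and applying two Woodbury identities. That computation inverts $\Sigma-I_d$, which is singular whenever $N\leq d$. Our argument does not use this inverse, and it covers every configuration of the centers.

For the two-mode density $\mu_h=\frac12\mathcal N(-h,1)+\frac12\mathcal N(h,1)$, we recover the contrast between the two metrics:
\begin{equation}\label{eq:contrast}
 C(\mu_h,W_{\mu_h})\leq e\sqrt{1+h^2}
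 \qquad\text{and}\qquad
 C(\mu_h,\Cov_{\mu_h})\geq\frac{e^{h^2/3}}{1+h^2}.
\end{equation}
The first inequality is \eqref{eq:mixture} with $d=1$ and $N=2$. The second is obtained in \cite{baptista2026} for $h\geq1/2$, with the help of a numerically evaluated integral. Appendix~\ref{app:lower} proves it by hand for all $h\geq0$.

\begin{remark}[Dependence on the number of modes]\label{rmk:N}
Baptista and Zahm suggest that the exponential dependence of their bound on $d$ and $N$ comes from the method of proof. For fixed $N$, inequality \eqref{eq:mixture} does give a bound that is uniform in $d$. The factor $e^{N/2}$, however, is optimal up to a power of $N$.

To see this, take $d=1$, $N\geq2$, $m_1=N-1$ and $m_2=\dots=m_N=-1$, so that $\nu=\mathcal N(0,N)$ and $h=N-1$. Let $f$ be smooth, equal to $0$ on $(-\infty,N-2]$ and to $1$ on $[N-1,\infty)$, with $|f'|\leq2$. These half-lines have $\mu$-mass at least $\frac14$ and $\frac1{2N}$ respectively, so \eqref{eq:var} gives $\Var_\mu(f)\geq\frac1{8N}$. The energy \eqref{eq:energy} is at most $4N\,\nu(N-2)\leq2\sqrt N\,e^{2-N/2}$. Together with \eqref{eq:mixture}, this gives
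$$
 \frac{e^{N/2}}{16e^2N^{3/2}}\leq C(\mu,W_\mu)\leq Ne^{N/2}.
$$
\end{remark}

\section{Discussion and Conclusions}

The bound $1\leq C(\mu,W_\mu)\leq\sup\mu/\nu$ follows from three elementary facts: a pair of independent copies of a centered Gaussian vector is invariant under rotation, periodic functions satisfy \eqref{eq:circle}, and the mean minimizes the quadratic error. Like the result of \cite{baptista2026} that it reproves, the bound concerns the continuous-time dynamics. It does not by itself control the spectral gap of the discretized, Metropolis-adjusted chain.

Remark~\ref{rmk:N} also identifies a limitation of the metric \eqref{eq:W}. A mode of small weight can lie far in the tail of the moment-matched Gaussian, and the dynamics then reach it slowly. This supports the study of non-Gaussian reference densities proposed in \cite{baptista2026}.

\appendix

\section{Proof for \eqref{eq:mixture}}\label{app:upper}

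Write $\mu_i=\mathcal N(m_i,I_d)$ and $v_i=m_i-m$, so that $\Sigma=I_d+\frac1N\sum_{j=1}^Nv_jv_j^\top$. Fix $i$ and $x$, and put $z=\Sigma^{-1}(x-m)$ and $s=z^\top v_i$. Since $\|z\|_\Sigma^2\geq\|z\|^2+s^2/N$, we have
\begin{align*}
 \|x-m\|_{\Sigma^{-1}}^2&=2z^\top(x-m)-\|z\|_\Sigma^2\\
 &\leq\big(2z^\top(x-m_i)-\|z\|^2\big)+\big(2s-s^2/N\big)
 \leq\|x-m_i\|^2+N.
\end{align*}
This says that $\mu_i(x)/\nu(x)\leq e^{N/2}\sqrt{\det\Sigma}$, and averaging over $i$ gives the same bound for $\mu/\nu$. The eigenvalues of $\Sigma-I_d$ lie in $[0,h^2]$, and at most $r$ of them are nonzero because $\sum_jv_j=0$. Hence $\det\Sigma\leq(1+h^2)^r$, which proves \eqref{eq:mixture}. \qed

\begin{remark}[General weights and covariances]
The splitting above is the standard variational proof that $(u,A)\mapsto u^\top A^{-1}u$ is subadditive, a fact familiar from the parallel addition of matrices \cite{anderson1969}. It also gives the general estimate \cite[Proposition 4]{baptista2026}. Let $\mu=\sum_i\omega_i\mathcal N(m_i,\Sigma_i)$ and $\nu=\mathcal N(m,\Sigma)$, where $\Sigma$ is now any matrix with $\Sigma\succ\Sigma_i\succ0$ for all $i$. With $z$ and $v_i$ as above,
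\begin{align*}
 \|x-m\|_{\Sigma^{-1}}^2
 &=\big(2z^\top(x-m_i)-\|z\|_{\Sigma_i}^2\big)+\big(2z^\top v_i-\|z\|_{\Sigma-\Sigma_i}^2\big)\\
 &\leq\|x-m_i\|_{\Sigma_i^{-1}}^2+\|v_i\|_{(\Sigma-\Sigma_i)^{-1}}^2,
\end{align*}
and therefore
$$
 \sup_{x\in\R^d}\frac{\mu(x)}{\nu(x)}\leq\sum_{i=1}^N\omega_i\sqrt{\frac{\det\Sigma}{\det\Sigma_i}}\,\exp\Big(\tfrac12\|v_i\|^2_{(\Sigma-\Sigma_i)^{-1}}\Big).
$$
\end{remark}

\section{Proof for the lower bound in \eqref{eq:contrast}}\label{app:lower}

As $\Cov_{\mu_h}=1+h^2$, the claim reads $C(\mu_h,1)\geq e^{h^2/3}$.

Suppose first that $h^2\leq3$. The test function $f(x)=x$ gives $C(\mu_h,1)\geq1+h^2$. This suffices, because $e^{u/3}\leq1+u$ holds at $u=0$ and $u=3$, and hence on $[0,3]$ by convexity.

Suppose now that $h^2\geq3$. Write $\mu_h(x)=e^{-h^2/2}\cosh(hx)\gamma(x)$, where $\gamma\leq(2\pi)^{-1/2}$ is the standard Gaussian density. The odd function $f(x)=\tanh(hx)$ satisfies
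\begin{align*}
 \Var_{\mu_h}(f)&=1-e^{-h^2/2}\int\frac{\gamma(x)}{\cosh(hx)}\,\d x\geq1-e^{-3/2}\geq\frac34,\\
 \E_{\mu_h}[f'^2]&=h^2e^{-h^2/2}\int\frac{\gamma(x)}{\cosh^3(hx)}\,\d x\leq\sqrt{\frac\pi8}\,h\,e^{-h^2/2},
\end{align*}
where we used $\int_\R\cosh^{-3}(u)\,\d u=\int_{-1}^1\sqrt{1-t^2}\,\d t=\pi/2$, with $t=\tanh u$. The inequality $e^u\geq eu$ at $u=h^2/3$ gives $e^{h^2/6}/h\geq\sqrt{e/3}$. We conclude that
\[
 C(\mu_h,1)\geq\frac34\sqrt{\frac8\pi}\,\frac{e^{h^2/2}}{h}\geq\sqrt{\frac{3e}{2\pi}}\,e^{h^2/3}\geq e^{h^2/3}. \tag*{$\square$}
\]

\end{document}
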